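# The Price of Equal Weights in Regularized Weighting

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized Weighting (RW) learns $k$ models from data with outliers by giving each model one unit of weight to spread over the data points. The formulation presumes classes of similar size, and its alternating algorithm has no approximation guarantee. We ask how much is lost when the data consist of $c\le k$ classes of arbitrary sizes, and how much more is lost when the models must be found in polynomial time.

We show that both losses are small constant factors, independent of the base loss and of the imbalance. Compared with the best $c$ models with freely chosen class frequencies, the RW optimum is worse by a factor of at most $(1+c/(4k))^2$, and the constant $1/4$ is sharp. A randomized algorithm achieves $(1+0.3069\,c/k)^2+\varepsilon$ over any finite list of models, whereas achieving $(1+0.2975\,c/k)^2$ is NP-hard. In particular, RW with its penalty written as a squared norm can be approximated within $1.708$. The minimum loss formulation admits no finite factor in this generality.

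## 1 Introduction

Fitting several models to one data set is usually posed as a minimum loss problem, in which each point pays the loss of the model that suits it best. Besides being sensitive to outliers, this problem is hopeless to approximate in general. It is NP-hard to decide whether $k$ lines pass through a given planar point set [2], so no finite approximation factor is possible even for fitting lines.

Vainsencher, Mannor and Xu [1] proposed Regularized Weighting as a robust alternative. Each model chooses a distribution over the data, and the average of these distributions is penalized for being far from uniform. Every model thus accounts for exactly $1/k$ of the weight, which is what stops an outlier from capturing a model. As observed in [1], the same feature is a liability for unbalanced classes, and estimating the class frequencies is suggested there as a remedy.

We ask what that remedy could gain. Our benchmark chooses both its $c$ models and their frequencies optimally, at any computational cost. RW keeps its equal weights, and can adapt to a large class only by spending several models on it. Our contributions are:

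1. **The price of equal weights.** The RW optimum is within a factor $(1+c/(4k))^2$ of the benchmark, for every model class. For $c=k$ this is $25/16=1.5625$, which is asymptotically attained.

2. **An approximation algorithm.** The factor $(1+(1-\ln 2)c/k)^2+\varepsilon$ is achievable in polynomial time with exactly $k$ models. For $c=k$ it is $(2-\ln2)^2+\varepsilon\approx1.708$. The result covers arbitrary finite model lists, clustering in any dimension, and regression clustering in fixed dimension.

3. **A nearly matching hardness result.** The constant $1-\ln2\approx0.3069$ cannot be lowered to $0.2975$. For $c=k$, the best efficiently achievable factor therefore lies between $1.683$ and $1.708$, strictly above the price of equal weights itself.

### 1.1 Relation to previous work

The guarantees in [1] concern global minimizers, generalization and the convex weight setting step. We know of no earlier approximation guarantee for the choice of models in RW. Recent analyses of clustering with exact balance constraints [3, 4] study landscapes and recovery for particular mixture distributions. We make no assumption on the data.

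Two special cases of RW are familiar in voting theory. For far apart point classes it is the least squares apportionment problem, which is solved by the rule of Webster and Sainte-Laguë [5, 6]; we use that rule in Section 3. When every loss is either zero or prohibitive, RW is Phragmén's variance rule with repeated candidates allowed. Brill et al. [7] show that the variance rule is NP-hard, and Cevallos and Stewart [8] approximate its maximum load variant within a factor of 2.

The closest general algorithms round a convex relaxation independently [9, 10]. For quadratic costs they give a factor of 2, which is optimal for general congestion games [10]. Applied here, independent rounding gives $1+c/k$ (see Section 4). We improve on it at every ratio $c/k$ by exploiting a model's freedom to move its weight. Our rounding is a variant of that of Kleinberg and Tardos [11]. The new ingredients are cutting large classes into thin slices and bounding the weight that ends up in small ones. The hardness result builds on Feige's theorem for set cover [12, 13].

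## 2 Formulation

In this section we define the benchmark and reduce the comparison with it to a problem about integers.

We have data $X=(x_i)_{i=1}^n$, a model class $\mathcal M$ and a non-negative loss $\ell$. Write $\mathbf l_{m,i}=\ell(x_i,m)$. For $M\in\mathcal M^k$, which may contain repeated models, and weights $\mathbf w_j\in\triangle^n$, let $\mathbf v=k^{-1}\sum_j\mathbf w_j$. The RW loss of [1] is

$$L_\alpha(X,M)=\min_{\mathbf w_1,\dots,\mathbf w_k}\ \alpha\|\mathbf u-\mathbf v\|_2^2+k^{-1}\sum_j\mathbf l_{m_j}^\top\mathbf w_j,$$

where $\alpha>0$ and $\mathbf u$ is uniform. Since $\|\mathbf u-\mathbf v\|_2^2=\|\mathbf v\|_2^2-1/n$, it has the same minimizers as

$$\bar L(M)=L_\alpha(X,M)+\frac\alpha n=\min_{\mathbf w_1,\dots,\mathbf w_k}\ \alpha\|\mathbf v\|_2^2+k^{-1}\sum_j\mathbf l_{m_j}^\top\mathbf w_j. \tag{2.1}$$

All our factors refer to $\bar L$. Some additive term is unavoidable, since it is NP-hard to decide whether $\min_M L_\alpha=0$ (see Appendix D). Under the tuning recommended in [1, Eq. (2.4)], $\alpha/n$ is comparable to the weighted loss.

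**Definition 1.** For $1\le c\le k$, the *free frequency benchmark* is

$$F_c=\inf_{m_1,\dots,m_c\in\mathcal M}\ \min_{\mathbf v\in\triangle^n}\ \alpha\|\mathbf v\|_2^2+\sum_i\mathbf v_i\min_{j\le c}\mathbf l_{m_j,i}.$$

This is the optimum of (2.1) for $c$ models when the equal coefficients are replaced by the best probability vector. In particular, $F_k\le\inf_M\bar L(M)$.

**Example 1.** Two situations are useful to keep in mind.

- *Unbalanced classes with outliers.* Suppose $c$ models explain a fraction $1-\eta$ of the points with average loss $r^2$. Taking $\mathbf v$ uniform on those points gives $F_c\le r^2+\alpha/((1-\eta)n)$, whatever the class sizes and the outliers.
- *Set systems.* Each model is a nonempty subset of the data, with loss $0$ on its members and $3\alpha$ elsewhere. If $c$ of the sets cover the data, then $F_c=\alpha/n$.

### 2.1 Quotas and slices

An *assignment* of the data to finitely many models is an array $z_{m,i}\ge0$ with $\sum_m z_{m,i}=1$ for every $i$. Its value is

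$$V(z)=\min\Big\{\sum_{m,i}\Big(\alpha\frac{y_{m,i}^2}{z_{m,i}}+\mathbf l_{m,i}\,y_{m,i}\Big):\ y\ge0,\ \sum_{m,i}y_{m,i}=1\Big\},$$

where $y_{m,i}=0$ is required when $z_{m,i}=0$. If $z$ sends each point to the best of $c$ given models, then $V(z)$ is the inner minimum in Definition 1.

**Lemma 1.** *For every assignment there is $t>0$ such that $g_{m,i}=(t-\mathbf l_{m,i})_+/2$ and $h_{m,i}=kg_{m,i}/\alpha$ satisfy*

$$\sum_{m,i}z_{m,i}h_{m,i}=k,\qquad V(z)=t-\frac1k\sum_{m,i}z_{m,i}h_{m,i}g_{m,i}\ \ge\ \frac t2 .$$

A *slice* is a model $m$ together with a vector $\xi\in[0,1]^n$, which says how much of each point the slice holds. Its *quota* and its *credit* are

$$a=\sum_i\xi_ih_{m,i},\qquad A=\sum_i\xi_ih_{m,i}g_{m,i}\le \frac{ta}2 .$$

The quota is the fractional number of models that the slice would receive under free frequencies. Slices are *disjoint* if their vectors sum to at most 1 in every coordinate. The next lemma prices the replacement of quotas by integers.

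**Lemma 2.** *Take disjoint slices $(m_j,\xi_j)$ with quotas $a_j>0$ and credits $A_j$, and integers $r_j\ge0$ with sum $k$. If $M$ consists of $r_j$ copies of each $m_j$, then*

$$\bar L(M)\le t-\frac1k\sum_jA_j+\frac t{2k}\sum_j\frac{(r_j-a_j)^2}{a_j}.$$

Both lemmas are proved in Appendix A. If the slices retain the total credit of $z$, the first two terms equal $V(z)$. The remaining sum depends only on the quotas, which is why our results hold for every base loss.

## 3 The price of equal weights

We first disregard computation.

**Theorem 1.** *For all data, model classes and $\alpha>0$,*

$$\inf_{M\in\mathcal M^k}\bar L(M)\le\Big(1+\frac c{4k}\Big)^2F_c .$$

*For all $c\le k$ there is a set system in which every $M$ has $\bar L(M)\ge\big(1+\frac{c-1}{4k}\big)^2F_c$.*

The bound does not involve the size of the smallest class. Estimating frequencies can lower the loss by at most 36% when $c=k$, and the possible gain vanishes as the number of models per class grows. This is a statement about the loss: a very small class may still receive no model.

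The proof, in Appendix B, shares the $k$ models among the classes by Webster's rule. The worst case has one large class and many small ones, each on the verge of earning a model.

## 4 An approximation algorithm

Let $\mathcal M$ be a list of $N$ models with an arbitrary table of losses. We relax the benchmark to

$$\min_{z,p}\ V(z)\quad\text{subject to}\quad 0\le z_{m,i}\le p_m,\quad\sum_mz_{m,i}=1,\quad\sum_mp_m\le c. \tag{4.1}$$

This is a second order cone program in $(y,z,p)$, with optimum in $[\alpha/n,F_c]$. We discard models with $p_m=0$.

The obvious rounding draws $k$ models independently, choosing $m$ with probability $\sum_iz_{m,i}h_{m,i}/k$ and giving it weights proportional to $z_{m,i}h_{m,i}$. The variance of $\mathbf v$ adds at most $ct/(2k)$ to $V(z)$, which gives the factor $1+c/k$. Part of that cost comes from models putting weight on the same points. We avoid it by letting each model cut its slice from what earlier slices have left.

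Put $\theta=1-\ln2$ and $\kappa=1+\theta c/k$. Let $\rho_i$ be the unused part of point $i$, let $\bar h_i=\sum_mz_{m,i}h_{m,i}$, and define

$$q_m=\sum_i\frac{z_{m,i}}{p_m}\rho_ih_{m,i},\qquad d_m=\sum_i\frac{z_{m,i}}{p_m}\rho_i\bar h_i,\qquad R=\sum_i\rho_i\bar h_i .$$

Here $q_m$ is the quota still available to model $m$, and $R=\sum_mp_mq_m$ is the total remaining quota. If $m$ took everything available to it, $R$ would fall by $d_m$.

---

**Data**: the loss table, $\alpha$, $c\le k$, and $\varepsilon\in(0,1/10]$
**Result**: a tuple $M$ of $k$ models

1. Solve (4.1) within a factor $1+\varepsilon$, and compute $h$ from Lemma 1.
2. Set $b\leftarrow(1-5\varepsilon)/\kappa$ and $\rho\leftarrow\mathbf 1$.
3. **While** $R>1$:
   - set $f_m\leftarrow\max\{1,\ q_m/b,\ \varepsilon d_m\}$ for all $m$;
   - draw $m$ with probability proportional to $p_mf_m$;
   - record the slice $(m,\xi)$ with $\xi_i=z_{m,i}\rho_i/(p_mf_m)$, and set $\rho\leftarrow\rho-\xi$.
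4. Return the models of the $k$ slices with the largest quotas.

**Algorithm 1:** Rounding by slicing

---

**Theorem 2.** *For every fixed $\varepsilon>0$, a randomized algorithm using an expected number of arithmetic operations polynomial in $k$ and the input size finds $M\in\mathcal M^k$ with*

$$\bar L(M)\le\Big[\Big(1+(1-\ln2)\frac ck\Big)^2+\varepsilon\Big]F_c .$$

*In particular, $\min_M\bar L(M)$ can be approximated within $1.708$.*

The proof, in Appendix C, has three steps. First, a model that takes thinner slices is drawn proportionally more often. All points are therefore used up at the same expected rate, and the credit of the relaxation is preserved. Second, a model produces quota at exactly the rate at which its available quota shrinks. Once $q_m<a$ it produces at most $p_ma$ more in expectation, so slices smaller than $a$ hold a total quota of at most about $ca$. Third, this tail bound controls the $k$ largest slices.

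Finite lists suffice for the usual continuous classes.

**Corollary 1.** *Theorem 2 holds for clustering with the squared Euclidean loss in any dimension, and for regression clustering with the squared loss in any fixed dimension $d$.*

*Proof.* It suffices to have a list of polynomial size that contains, for every $\mathbf w\in\triangle^n$, a model whose weighted loss is within $1+\varepsilon$ of the best. Restricting to that list raises $F_c$ by at most this factor.

For clustering, the mean of $s$ independent draws from $\mathbf w$ has expected loss $1+1/s$ times the optimum [14]. So we list the means of all $s$-tuples of data points, with $s=\lceil1/\varepsilon\rceil$.

For regression, work in the span of the covariates with positive weight. Sample a basis from the weighted covariates with probability proportional to its squared volume. The linear function interpolating that basis is unbiased for the least squares solution, and its expected loss is at most $d+1$ times the optimum [15]. An average of $s$ independent copies therefore achieves $1+d/s$. So we list all averages of $s=\lceil d/\varepsilon\rceil$ minimum norm interpolants of linearly independent subsets of the data. $\square$

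## 5 Limits of efficient algorithms

Most of the difference between Theorems 1 and 2 is forced by computation. Let

$$\theta_*=\max_{x>0}\Big(\frac{x}{\sqrt{1-e^{-x}}}-x\Big)=0.2975\ldots$$

**Theorem 3.** *Fix $\varepsilon>0$ and a rational $\gamma\in(0,1]$. The following tasks are NP-hard, already for set systems:*

1. *finding $M$ with $\bar L(M)\le\big(\frac e{e-1}-\varepsilon\big)\min_{M'}\bar L(M')$;*
2. *given $c\le\gamma k$, finding $M$ with $\bar L(M)\le\big((1+\theta_*\gamma)^2-\varepsilon\big)F_c$ when one exists.*

For the second task we place one large, easy class beside many small classes hidden in a hard covering instance. An efficient algorithm must either spend models on overlapping sets or overweight the easy class. The proof is in Appendix D.

## 6 Conclusion

In terms of its loss, Regularized Weighting depends little on balanced classes: equal weights cost at most a factor $25/16$. The regularizer also makes multiple model learning approximable over arbitrary lists of models. A single factor of $1.708$ pays for both the imbalance and the computation.

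We have not determined the exact computational thresholds. Against free frequencies with $c=k$, the threshold lies in $[1.683,1.708]$. Against the RW optimum it lies in $[1.581,1.708]$. Algorithm 1 never lets a late slice take weight back from an early one, and allowing this seems the natural way to narrow both intervals.

# Supplementary Material

## A Quotas and slices: proof of Lemma 1 and Lemma 2

*Proof of Lemma 1.* The sum $\sum zh$ is continuous in $t$, vanishes at $t=0$ and is unbounded. Hence it equals $k$ for some $t>0$. For each pair $(m,i)$ with $z>0$, and each $y\ge0$,

$$\alpha y^2/z+\mathbf l\,y\ \ge\ ty+\alpha y^2/z-2gy\ \ge\ ty-zg^2/\alpha .$$

Both inequalities are equalities at $y=zg/\alpha=zh/k$, which is feasible. Summing gives the formula for $V(z)$. Since $g\le t/2$, we get $V(z)\ge t/2$. $\square$

*Proof of Lemma 2.* Give each copy of $m_j$ the weights $\xi_{j,i}h_{m_j,i}/a_j$. Then

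$$\mathbf v_i=\sum_j\xi_{j,i}\,\frac{r_jh_{m_j,i}}{ka_j}.$$

Since $\sum_j\xi_{j,i}\le1$, the Cauchy–Schwarz inequality and the relation $\alpha h/k=g$ give

$$\alpha\|\mathbf v\|_2^2\le\frac1k\sum_j\frac{r_j^2}{a_j^2}A_j .$$

Wherever $h>0$ we have $\mathbf l=t-2g$, so the weighted loss is $k^{-1}\sum_j(r_jt-2r_jA_j/a_j)$. Adding the two terms,

$$\bar L(M)\le t-\frac1k\sum_jA_j+\frac1k\sum_jA_j\Big(\frac{r_j}{a_j}-1\Big)^2 .$$

Now use $A_j\le ta_j/2$ in the last sum. $\square$

## B Apportionment: proof of Theorem 1

### B.1 The upper bound

Fix $c$ models and let $z$ send each point to a best one. The classes with positive quota form at most $c$ disjoint slices. Their quotas sum to $k$, and they retain all the credit.

Following Webster, increase $\beta$ from zero until integers $r_j\ge 0$ nearest to $\beta a_j$ sum to $k$, breaking ties as needed. Then $|r_j-\beta a_j|\le\min\{1/2,\beta a_j\}$, so $(r_j-\beta a_j)^2/a_j\le\beta/2$. Hence

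$$\sum_j\frac{r_j^2}{a_j}=\sum_j\frac{(r_j-\beta a_j)^2}{a_j}+2\beta k-\beta^2k\le\frac{\beta c}2+2\beta k-\beta^2k\le k\Big(1+\frac c{4k}\Big)^2 .$$

Also $\sum_j(r_j-a_j)^2/a_j=\sum_jr_j^2/a_j-k$. Lemma 2 and $t/2\le V(z)$ now give $\bar L(M)\le(1+c/(4k))^2V(z)$. Take the infimum over the $c$ models. $\square$

### B.2 The lower bound

**Lemma 3.** *In a set system, split the models of $M$ into groups of sizes $r_j$. Suppose that different groups cover disjoint sets of points, and that group $j$ covers at most $a_jn/k$ points, where $a_j>0$. Then*

$$\bar L(M)\ge\frac\alpha n\cdot\frac1k\sum_j\frac{r_j^2}{a_j}.$$

*Proof.* The derivative of the objective in the weight that a model $m$ gives to point $i$ is $(2\alpha\mathbf v_i+\mathbf l_{m,i})/k$. It is at most $2\alpha/k$ inside the set and at least $3\alpha/k$ outside. Optimal weights therefore stay inside the sets. Group $j$ places total mass $r_j/k$ of $\mathbf v$ on at most $a_jn/k$ points, and Cauchy–Schwarz gives the claim. $\square$

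Let $\beta=1+(c-1)/(4k)$. Partition the data into $c$ sets of sizes $a_jn/k$, where $a_j=1/(2\beta)$ for $j<c$ and $a_c=k-(c-1)/(2\beta)$. These sizes are integers for a suitable $n$. Let these sets be the only models, so that $F_c=\alpha/n$.

For integers $r_j\ge0$ we have $r_j^2/a_j\ge2\beta r_j$ when $j<c$, and $r_c^2/a_c\ge2\beta r_c-\beta^2a_c$. If the $r_j$ sum to $k$, then

$$\sum_j\frac{r_j^2}{a_j}\ge2\beta k-\beta^2k+\frac{\beta(c-1)}2=\beta^2k .$$

Lemma 3 completes the proof. $\square$

## C Slicing: proof of Theorem 2

### C.1 From a tail bound to the $k$ largest slices

**Lemma 4.** *Let $1\ge a_1\ge a_2\ge\dots>0$ be a finite sequence such that*

$$\sum_{j:\,a_j\ge a}a_j\ \ge\ k+\theta c-ca\qquad\text{for all }a\in(0,1].$$

*Then the sequence has at least $k$ terms, and $\sum_{j\le k}1/a_j\le k+\theta c$.*

*Proof.* Letting $a\to0$ shows that the terms sum to more than $k$, which gives the first claim.

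Let $\mu=1/a_k\ge1$ and $\phi(a)=(\mu-1/a)_+/a$. Since the sequence is sorted,

$$\sum_{j\le k}\frac1{a_j}=k\mu-\sum_ja_j\phi(a_j). \tag{C.1}$$

The function $\phi$ vanishes up to $1/\mu$, increases up to $2/\mu$, and then decreases. Put $s=1$ if $\mu\le2$, and $s=1/(\mu-1)$ otherwise. In both cases $1/\mu\le s\le\min\{1,2/\mu\}$ and $\phi(s)=\phi(1)=\mu-1$. Therefore $\phi(a)\ge\phi(\min\{a,s\})$ on $(0,1]$, and

$$\sum_ja_j\phi(a_j)\ge\int_{1/\mu}^s\phi'(a)\sum_{j:\,a_j\ge a}a_j\,da\ge(\mu-1)(k+\theta c)-c\int_{1/\mu}^sa\phi'(a)\,da .$$

The last integrand is non-negative up to $2/\mu$, so that integral is at most

$$\int_{1/\mu}^{2/\mu}\Big(\frac2{a^2}-\frac\mu a\Big)da=(1-\ln2)\mu=\theta\mu .$$

Substituting into (C.1) gives the bound $k\mu-(\mu-1)(k+\theta c)+\theta c\mu=k+\theta c$. $\square$

### C.2 Little quota goes into small slices

Consider one step of Algorithm 1, conditioned on the past, and let $Z=\sum_mp_mf_m$. Since $z_{m,i}\le p_m$ and $f_m\ge1$, we have $\xi\le\rho$. The recorded slices are therefore disjoint. The basic identity is

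$$\mathbb E\big[\xi_i\,\mathbf 1\{m\text{ is drawn}\}\big]=\frac{z_{m,i}\rho_i}Z,\qquad\text{and hence}\qquad\mathbb E\,\xi_i=\frac{\rho_i}Z. \tag{C.2}$$

Call the decrease of $R$ the *damage* of the step. The new slice has quota $q_m/f_m\le b\le1$, and the damage is $d_m/f_m\le1/\varepsilon$. By (C.2), quota and damage both have conditional mean $R/Z$. The total damage over the run is at most $k$, the initial value of $R$.

Since $\sum_mp_mq_m=\sum_mp_md_m=R$, we have $Z\le c+R/b+\varepsilon R$. Also $1/b<3$. While $R>1$, the expected damage is thus at least $1/(k+4)$, so the expected number of steps is at most $k(k+4)$.

**Lemma 5.** *Let $k\ge6/\varepsilon^4$. With probability at least $1/2$, the recorded slices satisfy all of the following:*

1. $(1-2\varepsilon)k\le\sum_ja_j\le(1+\varepsilon)k$;
2. $\sum_jA_j\ge\sum_{m,i}z_{m,i}h_{m,i}g_{m,i}-\varepsilon kt$;
3. $\sum_{j:\,a_j<a}a_j\le ca+3\varepsilon k$ *for every* $a\in(0,b]$.

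*Proof.* We use several processes of the form $G+P$. In each of them, a step raises $G$ by an amount between zero and the new quota, and lowers $P$ by an amount between zero and the damage. The squared increment of $G+P$ is then at most the quota plus $1/\varepsilon$ times the damage. Summed over the run, this has expectation at most $k+k/\varepsilon\le2k/\varepsilon$.

By orthogonality of martingale increments and Chebyshev's inequality, the sum of the conditionally centered increments exceeds $\varepsilon k$ in absolute value with probability at most $2/(\varepsilon^3k)$. We use at most $3+1/\varepsilon$ processes. With probability at least $1/2$, none of them has such a deviation, and we work on this event.

*Quota.* Let $G$ be the total recorded quota, and let $P=R$. By (C.2), $G+P$ is a martingale starting at $k$. At the end $0\le P\le1\le\varepsilon k$. This gives the first claim.

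*Credit.* Let $G$ be $2/t$ times the total recorded credit, and let $P=(2/t)\sum_{m,i}z_{m,i}\rho_ih_{m,i}g_{m,i}$. The increment bounds and the inequality $P\le R$ follow from $g\le t/2$. By (C.2), $G+P$ is a martingale. The final $G$ is thus at least the initial $P$ minus $2\varepsilon k$, which is the second claim.

*Small slices.* Fix $a\in\{\varepsilon,2\varepsilon,\dots,\lceil1/\varepsilon\rceil\varepsilon\}$. Let $G$ be the total quota recorded in steps where the drawn model had $q_m<a$, and let

$$P=\sum_mp_m\min\{q_m,a\}.$$

The expected increase of $G$ is $Z^{-1}\sum_{m:\,q_m<a}p_mq_m$. By (C.2), each $q_m$ falls by $q_m/Z$ in expectation, and no $q_m$ ever rises. So $P$ falls in expectation by at least as much as $G$ rises. Its decrease never exceeds the damage, because $R=\sum_mp_mq_m$. Hence $G+P$ is a supermartingale starting at no more than $ca$, and finally $G\le ca+\varepsilon k$.

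Now take any $a\le b$. A slice with quota below $a$ cannot have $f_m=q_m/b$. So either $f_m=1$, in which case $q_m<a$, or its damage equals $1/\varepsilon$. Rounding $a$ up to the grid shows that slices of the first kind have total quota at most $c(a+\varepsilon)+\varepsilon k$. There are at most $\varepsilon k$ slices of the second kind, each with quota at most 1. Since $c\le k$, the third claim follows. $\square$

### C.3 The loss of the returned models

If $k<6/\varepsilon^4$, enumerate all $N^k$ tuples and solve the convex weight setting problem for each. By Theorem 1, the best tuple satisfies the required bound.

Otherwise run Algorithm 1, ignore slices with zero quota, and suppose that the conclusions of Lemma 5 hold. They can be checked directly, so we repeat the run until they do. This takes at most two runs in expectation.

By the first and third conclusions, for every $a\in(0,b]$,

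$$\sum_{j:\,a_j\ge a}a_j\ge(1-5\varepsilon)k-ca=b(k+\theta c)-ca .$$

Thus Lemma 4 applies to the sorted numbers $a_j/b$, and gives

$$\sum_{j\le k}\frac1{a_j}\le\frac{k+\theta c}b=\frac{k\kappa^2}{1-5\varepsilon}.$$

Set $r_j=1$ for $j\le k$ and $r_j=0$ otherwise. Then

$$\sum_j\frac{(r_j-a_j)^2}{a_j}=\sum_{j\le k}\frac1{a_j}-2k+\sum_ja_j\le k\Big(\frac{\kappa^2}{1-5\varepsilon}-1+\varepsilon\Big).$$

Combining Lemmas 1 and 2 with the second conclusion of Lemma 5,

$$\bar L(M)\le V(z)+\frac t2\Big(\frac{\kappa^2}{1-5\varepsilon}-1+3\varepsilon\Big)\le\Big(\frac{\kappa^2}{1-5\varepsilon}+3\varepsilon\Big)V(z).$$

Since $V(z)\le(1+\varepsilon)F_c$, dividing $\varepsilon$ by an absolute constant proves the bound. For the last statement of the theorem, take $c=k$ and use $F_k\le\min_M\bar L(M)$ together with $(2-\ln2)^2<1.708$. $\square$

## D Hardness: proof of Theorem 3

We use Feige's theorem [12] in the form given in [13].

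> For all fixed $\delta,K>0$, given a family of sets of a common size $\sigma$ on $q\sigma$ points, it is NP-hard to distinguish the following cases. **Yes:** some $q$ of the sets cover all the points. **No:** for every $r\le Kq$, any $r$ sets cover a fraction at most $1-(1-1/q)^r+\delta$ of the points.

Instances with bounded $q$ can be decided by enumeration, so we may assume that $q$ exceeds any given constant. After adjusting $\delta$, the No case says that any $xq$ sets with $x\le K$ cover a fraction at most $C(x)+\delta$, where $C(x)=1-e^{-x}$. The value $\bar L(M)$ can be computed in polynomial time. It therefore suffices to separate the two cases by the claimed factors.

*The first task.* Use the family as a set system, with $k=q$. In the Yes case the covering sets form a partition, so $\min\bar L=\alpha/n$ and $\min L_\alpha=0$. In the No case, Lemma 3 gives $\bar L(M)\ge(\alpha/n)/(1-1/e+\delta)$ for every $M$. Take $\delta$ small.

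*The second task.* Let $E(x)=x^2/C(x)$, with $E(0)=0$. This function is convex, since $x^2/y$ is jointly convex and nonincreasing in $y>0$, and $C$ is concave.

The positive function $\sqrt{E(x)}-x$ tends to zero at both ends of $(0,\infty)$. It therefore attains its maximum $\theta_*$ at some interior point $x_*$. Put $s_*=\sqrt{E(x_*)}=x_*+\theta_*$. Stationarity gives $E'(x_*)=2s_*$, which rearranges to

$$s_*=\frac{2\sqrt{C(x_*)}}{1+\sqrt{C(x_*)}}<1 .$$

By convexity,

$$E(x)\ge s_*^2+2s_*(x-x_*)\qquad\text{for all }x\ge0. \tag{D.1}$$

Let $\beta=1+\theta_*\gamma$ and $s=s_*/\beta$. Fix a rational $s'<1$ close to $s$, and set

$$c=q+1,\qquad k=\lceil c/\gamma\rceil,\qquad n=\lceil k\sigma/s'\rceil,\qquad K=3/\gamma .$$

Add $n-q\sigma>0$ new points, and one new set consisting of exactly those points. In the Yes case $c$ sets cover the data, so $F_c=\alpha/n$.

In the No case, suppose that $M$ uses $xq$ old sets, counted with repetition, and $k-xq$ copies of the new set. Then $x\le k/q\le K$. Write $\hat\gamma=q/k$ and $\hat s=k\sigma/n$. Lemma 3 gives

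$$\frac{\bar L(M)}{\alpha/n}\ \ge\ \frac{\hat\gamma x^2}{\hat s\,(C(x)+\delta)}+\frac{(1-\hat\gamma x)^2}{1-\hat\gamma\hat s}.$$

As $\delta\downarrow0$, the function $x^2/(C(x)+\delta)$ converges to $E(x)$ uniformly on $[0,K]$, by Dini's theorem. Choose $\delta$ small, $s'$ close to $s$ and $q$ large. The right side is then within $\varepsilon/2$, uniformly in $x$, of

$$\frac{\gamma E(x)}s+\frac{(1-\gamma x)^2}{1-\gamma s}.$$

By (D.1), the first term is at least $\gamma\beta(s_*+2x-2x_*)$. The second is at least $2\beta(1-\gamma x)-\beta^2(1-\gamma s)$. Their sum is at least

$$2\beta-\beta^2+2\beta\gamma(s_*-x_*)=2\beta-\beta^2+2\beta(\beta-1)=\beta^2 .$$

So in the No case every $M$ has $\bar L(M)\ge(\beta^2-\varepsilon/2)\alpha/n$.

We may assume $\varepsilon<\beta^2-(1+\gamma/4)^2$, so that by Theorem 1 a tuple with $\bar L(M)\le(\beta^2-\varepsilon)\alpha/n$ exists in the Yes case. (A guarantee of any smaller factor would include this one.) An algorithm for the second task finds such a tuple, and thereby distinguishes the two cases. $\square$
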